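# On the Smallest Singular Value of Tall Designs That Are Affine in the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X = M_0 + \sum_k \xi_k M_k \in \mathbb{R}^{N\times d}$, where the $M_k$ are arbitrary fixed matrices and the $\xi_k$ are scalar noise variables. The design matrix of every linear dynamical system, stable or explosive, has this form. How small can $\|Xv\|$ be when $v$ is chosen after the noise? Write $\tau_m(v)$ for the sum of all but the $m$ largest eigenvalues of $\sum_{k\ge1} M_k vv^{\mathsf T} M_k^{\mathsf T}$. For independent centered $\xi_k$ with unit variance and bounded fourth moments, we show that with probability at least $1-\varepsilon$, we have $\|Xv\|^2 \ge (1-\varepsilon)\tau_m(v)$ for all $v$ at once. Here $m/d$ depends only on $\varepsilon$ and the fourth moment, and nothing is assumed about the $M_k$. A version with truncated variances needs no moments. The bound is informative only when $N>m$. It is optimal up to the constant $m/d$, since the infimum of $\mathbb{E}\sigma_{\min}(X)^2$ over $M_0$ is at most $\min_{\|v\|=1}\tau_{d-1}(v)$. We then prove the same bound, up to a factor of order $(1+L)^{-2}$, when $\xi$ is generated from Gaussian innovations by a causal $L$-Lipschitz feedback. In particular, every process $x_i = f_i(x_{i-1}) + w_i$ with $L$-Lipschitz maps $f_i$ and standard Gaussian $w_i$ has $\sigma_{\min}(X) \gtrsim \sqrt N/(1+L)$ with high probability once $N \gtrsim d$, however fast it grows.

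## 1 Introduction

We study random matrices of the form

$$X = M_0 + \sum_{k=1}^n \xi_k M_k \in \mathbb{R}^{N\times d}\,, \qquad N \ge d\,, \tag{1.1}$$

where $M_0,\dots,M_n$ are deterministic and $\xi\in\mathbb{R}^n$ is random. Our aim is a lower bound on $\|Xv\|$ that holds for all $v\in\mathbb{R}^d$ simultaneously, and hence a lower bound on $\sigma_{\min}(X)$. Define

$$T_v := [M_1v,\dots,M_nv]\,, \qquad \Sigma_v := T_vT_v^{\mathsf T}\,, \qquad \tau_m(v) := \sum_{j>m}\lambda_j(\Sigma_v)\,,$$

with eigenvalues in decreasing order. When $\xi$ has identity covariance, $\Sigma_v$ is the covariance of $Xv$. Then $\tau_m(v)$ is the variance of $Xv$ left after its $m$ leading principal components are discarded.

Our starting point is a note of Tu [17] on matrices with rows $x_i=\mu_i+w_i$, where $w_i\sim\mathcal N(0,I_d)$. Tu asked whether lower bounds on $\sigma_{\min}$ must deteriorate as the $\mu_i$ grow. He showed that they need not when the $\mu_i$ are deterministic. He also showed that for $\mu_i=\rho x_{i-1}$, with $d=2$ and $\rho$ large, $\sigma_{\min}$ is $O(\sqrt N/\rho)$ with constant probability. Both examples have the form (1.1), so one can ask which feature of (1.1) separates them.

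For independent rows, there are lower bounds that do not involve the size of $X$ [8, 11, 12]. For dependent rows, the usual approach is to cover the sphere [15, 20]. This requires $N$ to exceed roughly $d$ times the logarithm of a condition number, which is too costly when the process grows exponentially. Explosive linear systems have been treated separately, assuming a bounded noise density and unstable eigenvalues of geometric multiplicity one [14]. Results for nonlinear closed loops allow sub-exponential growth [16].

For general matrices (1.1), the methods of [1, 3] locate the spectrum up to an additive error that grows with the coefficients. Nie [11] bounds $\sigma_{\min}$ for square matrices with jointly Gaussian entries under a small-ball condition, with a loss depending on $\|X\|$. Bhaskara et al. [2] give inverse-polynomial bounds for certain matrices that are polynomial in Gaussian perturbations.

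We show that for tall matrices the governing quantity is $\tau_m(v)$, with $m$ a constant multiple of $d$. Section 2 treats independent $\xi_k$ whose truncated variances are bounded below. There we prove that $\|Xv\|^2\gtrsim\tau_m(v)$ for all $v$ with high probability, with no hypothesis on the $M_k$. To our knowledge this is new even for Gaussian noise. We also show that a suitable mean cancels $d-1$ principal components, so discarding of order $d$ of them is necessary.

Section 3 allows each $\xi_k$ to depend nonlinearly on the past. For Gaussian innovations and an $L$-Lipschitz feedback, the bound survives with a factor $c/(1+L)^2$, and Tu's example shows that this order is necessary. Thus, for Lipschitz feedback, the degradation is controlled by the sensitivity of the $\mu_i$ to the past, whatever their magnitude. Our results do not cover square or nearly square matrices.

Throughout, $c,C>0$ are universal constants that may change from line to line, and $\|U\|_{L^q}=(\mathbb{E}|U|^q)^{1/q}$.

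## 2 Designs Driven by Independent Noise

In this section the $\xi_k$ are independent, and there are $B,\nu>0$ such that

$$\min_{a\in\mathbb{R}}\ \mathbb{E}\big[(\xi_k-a)^2\,\mathbf 1\{|\xi_k|\le B\}\big]\ \ge\ \nu \qquad\text{for every } k\,. \tag{2.1}$$

Every non-constant law satisfies (2.1) for some $B$ and $\nu$, and necessarily $\nu\le B^2$.

If $\xi_k$ is centered with unit variance and $\mathbb{E}\xi_k^4\le\kappa$, we may take $\nu=1-2\kappa/B^2$ for any $B^2>2\kappa$. Indeed, let $p=\mathbb{P}(|\xi_k|>B)\le 1/2$ and $s=\mathbb{E}[\xi_k^2;|\xi_k|>B]\le\kappa/B^2$. By Cauchy–Schwarz, the left side of (2.1) is at least $1-s-ps/(1-p)\ge 1-2s$.

**Theorem 2.1.** *Let $X$ be as in (1.1), with independent $\xi_k$ satisfying (2.1). Fix an integer $m>d$ and $t>0$. With probability at least $1-e^{-t}$, for all $v\in\mathbb{R}^d$,*

$$\|Xv\|^2\ \ge\ \left(\nu-CB^2\sqrt{\frac{d\log(em/d)+t}{m}}\right)\tau_m(v)\,. \tag{2.2}$$

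The prefactor does not depend on $N$, $n$ or the $M_k$. The next result shows that $\tau_m$ describes the worst case over all means, up to the constant in $m$.

**Theorem 2.2.** *Let the $\xi_k$ be independent and centered, with unit variance and $\mathbb{E}\xi_k^4\le\kappa$. For each $\varepsilon\in(0,1)$ there is an integer $K=K(\varepsilon,\kappa)$ such that, for all $M_1,\dots,M_n$,*

$$(1-\varepsilon)\min_{\|v\|=1}\tau_{Kd}(v)\ \le\ \inf_{M_0}\ \mathbb{E}\,\sigma_{\min}(X)^2\ \le\ \min_{\|v\|=1}\tau_{d-1}(v)\,.$$

The usual net argument cannot give Theorem 2.1, because the Lipschitz constant of $v\mapsto Xv$ is arbitrary. We instead cover a set in the space of the noise. For each $v$, consider the shortest change of $\xi$ that would make $Xv$ vanish. The directions of these changes lie on an algebraic variety whose dimension and degree can be bounded without reference to the $M_k$.

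### 2.1 Proof of Theorem 2.1

Let $\Omega=\{v\in\mathbb{R}^d:\det\Sigma_v\ne0\}$, and define

$$Z(X):=\inf_{v\in\Omega}\ (Xv)^{\mathsf T}\Sigma_v^{-1}(Xv)\,,$$

with $Z(X)=\infty$ if $\Omega$ is empty. For a fixed matrix $\Pi$, the product $\Pi X$ has the form (1.1) with coefficients $\Pi M_k$. We define $Z(\Pi X)$ using these coefficients. Infima and suprema over $\Omega$ may be taken over rational $v$, so they are measurable.

**Step 1: reducing the number of rows.** Put $r=m-1\ge d$. The following lemma uses the inverse Wishart moment familiar from randomized low-rank approximation [7].

**Lemma 2.3.** *Let $\Pi\in\mathbb{R}^{r\times N}$ have i.i.d. $\mathcal N(0,1)$ entries. For every value of $\xi$ and every $v$ with $\tau_m(v)>0$,*

$$\|Xv\|^2\ \ge\ \frac{\mathbb{E}_\Pi Z(\Pi X)}{r}\,\tau_m(v)\,.$$

*Proof.* Put $y=Xv$ and $\psi(\Sigma)=\mathbb{E}_\Pi\,(\Pi y)^{\mathsf T}(\Pi\Sigma\Pi^{\mathsf T})^{-1}(\Pi y)$. Since $\Pi\Sigma_v\Pi^{\mathsf T}$ is almost surely invertible, $\mathbb{E}_\Pi Z(\Pi X)\le\psi(\Sigma_v)$.

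First let $E$ be an orthogonal projection of rank $j>m$. Split $\Pi=[\Pi_1,\Pi_2]$ and $y=(y_1,y_2)$ according to its range and kernel. We have

$$\mathbb{E}\,\Pi_1^{\mathsf T}(\Pi_1\Pi_1^{\mathsf T})^{-1}\Pi_1=\frac rj I\,,\qquad \mathbb{E}\operatorname{tr}(\Pi_1\Pi_1^{\mathsf T})^{-1}=\frac{r}{j-r-1}\,.$$

The cross terms have mean zero, so

$$\psi(E)=\frac rj\|y_1\|^2+\frac r{j-m}\|y_2\|^2\le \frac{r\|y\|^2}{j-m}\,.$$

Now let $E_j$ project onto the $j$ leading eigenvectors of $\Sigma_v$, and set $\lambda_{N+1}=0$. The weights $p_j=(\lambda_j-\lambda_{j+1})(j-m)/\tau_m(v)$, for $m<j\le N$, sum to one. Moreover,

$$\Sigma_v\ \succeq\ \tau_m(v)\sum_{j>m}p_j\frac{E_j}{j-m}\,.$$

Matrix inversion is operator convex and order reversing. Therefore $\psi(\Sigma_v)\le r\|y\|^2/\tau_m(v)$. ∎

In Steps 2 and 3 we assume that $X$ has $r$ rows and that $\Omega$ is nonempty. We write $\ell:=d\log(er/d)$.

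**Step 2: a covering bound.** For $Y\in\mathbb{R}^{r\times d}$ and $v\in\Omega$, define

$$P_v:=T_v^{\mathsf T}\Sigma_v^{-1}T_v\,,\qquad b_Y(v):=T_v^{\mathsf T}\Sigma_v^{-1}Yv\,.$$

Then $P_v$ is an orthogonal projection of rank $r$ on $\mathbb{R}^n$, and $b_Y(v)$ lies in its range. Also,

$$Z(X)=\inf_{v\in\Omega}\|b_X(v)\|^2\,,\qquad b_{Y+\sum_kx_kM_k}(v)=b_Y(v)+P_vx\quad (x\in\mathbb{R}^n)\,. \tag{2.3}$$

Let $\mathcal U_Y$ be the set of vectors $b_Y(v)/\|b_Y(v)\|$ with $v\in\Omega$ and $b_Y(v)\ne0$. Let $\mathcal S$ be the set of unit vectors of the form $T_v^{\mathsf T}u$ with $u\in\mathbb{R}^r$ and $v\in\mathbb{R}^d$. Thus $\mathcal U_Y\subseteq\mathcal S$ for every $Y$.

We use two classical facts. The first is Lelong's inequality together with the volume bound in terms of degree [4, §§15, 17]. The second is the two-homogeneous Bézout theorem [10].

**Theorem 2.4.** *(i) Let $V\subseteq\mathbb{C}^n$ be an irreducible algebraic variety of dimension $p$, and let $\omega_{2p}$ be the volume of the unit ball of $\mathbb{R}^{2p}$. For every $y\in V$ and $R>0$,*

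$$\omega_{2p}R^{2p}\ \le\ \operatorname{vol}_{2p}\{z\in V:\|z-y\|<R\}\ \le\ \deg(V)\,\omega_{2p}R^{2p}\,.$$

*(ii) A system of $r+s$ polynomial equations in $(u,z)\in\mathbb{C}^r\times\mathbb{C}^s$, each of degree at most one in $u$ and at most two in $z$, has at most $2^s\binom{r+s}{s}$ isolated solutions.*

Counting separated points by means of (i) is an idea found in Gromov [6]. See [19] for covering bounds on real varieties.

**Lemma 2.5.** *Let $0<\delta\le1$. For every $Y$, a $\delta$-separated subset of $\mathcal U_Y$ has at most $(3/\delta)^{C\ell}$ points. A $\delta$-separated subset of $\mathcal S$ has at most $(3/\delta)^{Cr}$ points.*

*Proof.* Put $s=d+1$. Extend $T_v$ and $\Sigma_v=T_vT_v^{\mathsf T}$ polynomially to complex $v$, without conjugation. Let $V$ be the Zariski closure of the image of

$$\phi(v,\lambda)=\lambda\,T_v^{\mathsf T}\Sigma_v^{-1}Yv\,,\qquad (v,\lambda)\in\mathbb{C}^{s},\quad \det\Sigma_v\neq0\,.$$

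Then $V$ is irreducible, has dimension $p\le s$, and contains $0$ and $\mathcal U_Y$. Balls of radius $\delta/2$ around $\delta$-separated unit vectors are disjoint and lie in the ball of radius $1+\delta/2$ around $0$. By Theorem 2.4(i), there are at most $\deg(V)(3/\delta)^{2s}$ such vectors in $V$.

It remains to bound the degree. Over a Zariski-open dense subset of $V$, the fibers of $\phi$ are nonempty and have dimension $s-p$. A generic affine subspace $H\subseteq\mathbb{C}^n$ of codimension $p$ meets $V$ in $\deg(V)$ points, all in that subset. A generic affine subspace $H'\subseteq\mathbb{C}^s$ of codimension $s-p$ meets each of the corresponding fibers in a finite nonempty set. Consider the $r+s$ equations

$$\Sigma_vu=\lambda Yv\,,\qquad T_v^{\mathsf T}u\in H\,,\qquad (v,\lambda)\in H'\,.$$

On the open set $\{\det\Sigma_v\neq0\}$, the first group of equations determines $u$ and gives $T_v^{\mathsf T}u=\phi(v,\lambda)$. The system therefore has finitely many solutions in this open set, and at least $\deg(V)$ of them. These solutions are isolated. Theorem 2.4(ii), with $z=(v,\lambda)$, gives

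$$\deg(V)\le 2^{d+1}\binom{r+d+1}{d+1}\le e^{C\ell}\,.$$

For $\mathcal S$, repeat the argument with $\phi(u,v)=T_v^{\mathsf T}u$ on $\mathbb{C}^{r+d}$. The conditions $\phi(u,v)\in H$ and $(u,v)\in H'$ are $r+d$ equations of degree at most two. The ordinary Bézout bound gives $\deg(V)\le2^{r+d}$, and $p\le r+d\le2r$. ∎

We combine the lemma with Dudley's inequality [18, Theorem 8.1.6], in the following form. Let $\mathcal T$ contain $0$ and lie in the ball of radius $R$, and let $\mathcal N(\mathcal T,\delta)$ be its covering numbers. Suppose a continuous process satisfies $U_0=0$ and $\mathbb{E}e^{\lambda(U_x-U_{x'})}\le e^{\lambda^2a^2\|x-x'\|^2/2}$ for all real $\lambda$. Then for $q\ge1$,

$$\Big\|\sup_{x\in\mathcal T}|U_x|\Big\|_{L^q}\le Ca\Big(\int_0^R\sqrt{\log\mathcal N(\mathcal T,\delta)}\,d\delta+R\sqrt q\Big)\,. \tag{2.4}$$

In particular, suppose $\zeta$ has independent centered coordinates bounded by $a$. Then Hoeffding's lemma and Lemma 2.5 give, for every fixed $Y$,

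$$\Big\|\sup_{x\in\mathcal U_Y\cup\{0\}}|\langle x,\zeta\rangle|\Big\|_{L^q}\le Ca\sqrt{\ell+q}\,. \tag{2.5}$$

**Step 3: bounding $Z(X)$.** Let $\mathcal G$ be generated by the variables $\xi_k\mathbf 1\{|\xi_k|>B\}$, and put

$$\zeta_k:=\big(\xi_k-\mathbb{E}[\xi_k\mid|\xi_k|\le B]\big)\mathbf 1\{|\xi_k|\le B\}\,.$$

The $\zeta_k$ are independent, centered and bounded by $2B$, both unconditionally and given $\mathcal G$. By (2.1), $\mathbb{E}\zeta_k^2\ge\nu$. The matrix $Y=X-\sum_k\zeta_kM_k$ is $\mathcal G$-measurable. By (2.3),

$$\|b_X(v)\|^2=\|b_Y(v)\|^2+2\langle b_Y(v),\zeta\rangle+\zeta^{\mathsf T}P_v\zeta\ \ge\ \zeta^{\mathsf T}P_v\zeta-\sup_{x\in\mathcal U_Y\cup\{0\}}\langle x,\zeta\rangle^2\,. \tag{2.6}$$

Applying (2.5) conditionally on $\mathcal G$, with exponent $2q$, shows that the supremum has $L^q$ norm at most $CB^2(\ell+q)$.

Next, $\mathbb{E}\,\zeta^{\mathsf T}P_v\zeta\ge\nu\operatorname{tr}P_v=\nu r$. We control the fluctuation of this term by decoupling and self-bounding, following Krahmer, Mendelson and Rauhut [9]. Define a seminorm on $n\times n$ matrices by $\|W\|_\star=\sup_{v\in\Omega}|\operatorname{tr}(P_vW)|$. Let $\epsilon,\epsilon'$ be independent vectors of uniform random signs, and set $Q=\|\epsilon\epsilon'^{\mathsf T}\|_\star$. We claim that every vector $\chi$ with independent centered coordinates bounded by $a$ satisfies

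$$\big\|\,\|\chi\chi^{\mathsf T}-\mathbb{E}\chi\chi^{\mathsf T}\|_\star\big\|_{L^q}\le5a^2\|Q\|_{L^q}\,. \tag{2.7}$$

To see this, recall that replacing a centered variable bounded by $a$ with $a$ times a random sign can only increase the expectation of a convex function.

By decoupling [5, Theorem 8.11], the off-diagonal part contributes at most $4\big\|\|\chi\chi'^{\mathsf T}\|_\star\big\|_{L^q}$, where $\chi'$ is an independent copy of $\chi$. Replacing coordinates one at a time bounds this by $4a^2\|Q\|_{L^q}$.

The diagonal entries are independent, centered and bounded by $a^2$, so they can be replaced with $a^2\epsilon_k\epsilon_k'$. The diagonal part of $\epsilon\epsilon'^{\mathsf T}$ is the conditional expectation of $\epsilon\epsilon'^{\mathsf T}$ given the products $\epsilon_k\epsilon'_k$. By Jensen's inequality, the diagonal therefore contributes at most $a^2\|Q\|_{L^q}$. This proves (2.7).

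By (2.3), $P_v\epsilon=b_{Y'}(v)$ with $Y'=\sum_k\epsilon_kM_k$. Hence

$$Q\le\sup_{v\in\Omega}\|P_v\epsilon\|\cdot\sup_{x\in\mathcal U_{Y'}\cup\{0\}}|\langle x,\epsilon'\rangle|\,.$$

Apply (2.5) conditionally on $\epsilon$. Then use $\|P_v\epsilon\|^2\le r+\|\epsilon\epsilon^{\mathsf T}-I\|_\star$ and (2.7) to obtain

$$\|Q\|_{L^q}^2\le C(\ell+q)\big(r+5\|Q\|_{L^q}\big)\,.$$

Since $Q\le n$, the norm is finite, and so $\|Q\|_{L^q}\le C(\sqrt{r(\ell+q)}+\ell+q)$. Together with (2.6) and (2.7), this yields

$$\big\|(\nu-Z(X)/r)_+\big\|_{L^q}\le CB^2\left(\sqrt{\frac{\ell+q}{r}}+\frac{\ell+q}{r}\right). \tag{2.8}$$

**Step 4: conclusion.** Return to general $N$. The bound (2.8) holds for $\Pi X$, for every fixed $\Pi$. By Jensen's inequality it also holds with $\mathbb{E}_\Pi Z(\Pi X)$ in place of $Z(X)$.

If $t>m$, then (2.2) is trivial for $C\ge1$, because $\nu\le B^2$. Otherwise take $q=\max(t,1)$, so that $\ell+q\le4r$ and the square root in (2.8) dominates up to a constant. By Markov's inequality, a nonnegative variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. Lemma 2.3 now gives (2.2). ∎

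### 2.2 Proof of Theorem 2.2

For the lower bound, take $B^2=6\kappa/\varepsilon$, $\nu=1-\varepsilon/3$, $t=\log(3/\varepsilon)$ and $m=Kd$. If $K$ is large in terms of $\varepsilon$ and $\kappa$, the prefactor in (2.2) is at least $1-2\varepsilon/3$. Taking expectations gives the claim.

For the upper bound, fix a unit vector $v$ and let $X_0=\sum_{k\ge1}\xi_kM_k$. Let the columns of $U$ be $d-1$ leading orthonormal eigenvectors of $\Sigma_v$. Let the columns of $W$ be an orthonormal basis of $v^\perp$. For $R>0$, set

$$M_0=R\,UW^{\mathsf T}\,,\qquad v_R=v-R^{-1}WU^{\mathsf T}X_0v\,.$$

Then $\|v_R\|\ge1$, and $(M_0+X_0)v_R\to(I-UU^{\mathsf T})X_0v$ as $R\to\infty$. Since $M_0v=0$, we also have $\sigma_{\min}(M_0+X_0)^2\le\|X_0v\|^2$, which is integrable. The reverse Fatou lemma gives

$$\limsup_{R\to\infty}\ \mathbb{E}\,\sigma_{\min}(M_0+X_0)^2\le\mathbb{E}\|(I-UU^{\mathsf T})X_0v\|^2=\tau_{d-1}(v)\,. \qquad ∎$$

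## 3 The Adaptive Case

Linear feedback is already covered by Theorem 2.1, since it can be absorbed into the $M_k$. We now let $\xi$ be produced by a nonlinear feedback:

$$\xi_k=F_k(\xi_1,\dots,\xi_{k-1})+w_k\,,\qquad w\sim\mathcal N(0,I_n)\,. \tag{3.1}$$

The quantity $\tau_m(v)$ is still computed from the $M_k$ alone.

**Theorem 3.1.** *Let $X$ be as in (1.1), with $\xi$ given by (3.1). Suppose that $F=(F_1,\dots,F_n):\mathbb{R}^n\to\mathbb{R}^n$ is $L$-Lipschitz in the Euclidean norm. Fix an integer $m\ge Cd$. With probability at least $1-e^{-cm}$, for all $v\in\mathbb{R}^d$,*

$$\|Xv\|^2\ \ge\ \frac{c}{(1+L)^2}\,\tau_m(v)\,.$$

As an example, let $x_i=f_i(x_{i-1})+w_i$, with $x_0$ fixed, each $f_i$ being $L$-Lipschitz, and $w_i$ i.i.d. $\mathcal N(0,I_d)$. Let $\xi$ list the coordinates of $x_1,\dots,x_N$ in time order, and let $X$ have rows $x_i$. Then $\Sigma_v=\|v\|^2I_N$. Taking $m=\lfloor N/2\rfloor$ shows that for $N\ge Cd$,

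$$\mathbb{P}\left\{\sigma_{\min}(X)\ge\frac{c\sqrt N}{1+L}\right\}\ge1-e^{-cN}\,. \tag{3.2}$$

At $L=0$ this is Theorem 2.1 of Tu [17], up to constants. Theorem 3.1 of [17] shows that the order $1/L$ cannot be improved.

Our last result gives an explicit bound for systems in which the noise need not act on every coordinate:

$$x_i=Ax_{i-1}+Gu_i+\beta_i\in\mathbb{R}^d\,,\qquad i=1,\dots,N\,. \tag{3.3}$$

Here $x_0$ and the $\beta_i$ are arbitrary fixed vectors. Give the unit circle its uniform probability measure, denoted $|\cdot|$, and define

$$S_v(z):=\|G^{\mathsf T}(zI-A^{\mathsf T})^{-1}v\|^2\,,\qquad \bar S_v(\alpha):=\inf_{|E|\ge1-\alpha}\int_ES_v\,.$$

For stable $A$ and white input, $S_v$ is the spectral density of $\langle x_i,v\rangle$. For any $A$, it is defined at all but finitely many $z$. The quantity $\bar S_v(\alpha)$ is its integral after the strongest fraction $\alpha$ of frequencies is removed.

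**Theorem 3.2.** *Let $X$ have rows $x_i$ given by (3.3). Fix an integer $m$ with $d<m<N-d$, and put $\alpha=(m+d)/N$.*

*(a) Let $A$ and $G$ be arbitrary. Suppose all coordinates of $u_1,\dots,u_N$ are independent and satisfy (2.1). For $t>0$, with probability at least $1-e^{-t}$, for all $v$,*

$$\frac1N\|Xv\|^2\ \ge\ \left(\nu-CB^2\sqrt{\frac{d\log(em/d)+t}{m}}\right)\bar S_v(\alpha)\,.$$

*(b) Suppose $u_i=\pi_i(x_{i-1})+w_i$, with $L$-Lipschitz maps $\pi_i$ and independent standard Gaussian $w_i$. Suppose $A$ has spectral radius less than one, and let $\gamma=\max_{|z|=1}\|(zI-A)^{-1}G\|$. If $m\ge Cd$, then with probability at least $1-e^{-cm}$, for all $v$,*

$$\frac1N\|Xv\|^2\ \ge\ \frac{c}{(1+L\gamma)^2}\,\bar S_v(\alpha)\,.$$

Part (a) allows repeated explosive eigenvalues and discrete or heavy-tailed noise. For $G=I$ we have $\bar S_v(\alpha)\ge(1-\alpha)\|v\|^2/(1+\|A\|)^2$. If moreover $A=\rho I$ with $\rho>1$, then $\bar S_v(\alpha)\to\|v\|^2/(\rho^2-1)$ as $\alpha\to0$. For $d=2$ and standard Gaussian noise, $1/(\rho^2-1)$ is exactly the limit of $\sigma_{\min}(X)^2/N$ found by Phillips and Magdalinos [13]. Least squares is inconsistent in that example, so these lower bounds do not by themselves imply its consistency.

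Part (b) does not require $L\gamma<1$, so the closed loop may be explosive. It extends to every stabilizable pair $(A,G)$: choose $K_0$ with $A+GK_0$ stable, and apply (b) to $A+GK_0$ and the maps $x\mapsto\pi_i(x)-K_0x$.

### 3.1 Proof of Theorem 3.1

We add a small independent Gaussian vector to $\xi$. If $Z(X)$ were small, an observer of the sum could produce a short list of directions, one of which correlates strongly with the added vector. A change of measure rules this out.

Put $r=m-1$. First suppose that $X$ has $r$ rows, and use the notation of Section 2.1. Let $\eta=c_1/(1+L)$, where $c_1$ is a small universal constant chosen below. Let $g\sim\mathcal N(0,I_n)$ be independent of $w$, and define

$$\tilde\xi=\xi+\eta g\,,\qquad \tilde X=M_0+\sum_k\tilde\xi_kM_k\,,\qquad \Lambda=\sup_{x\in\mathcal U_{\tilde X}}\langle x,g\rangle\,.$$

**Step 1: small $Z(X)$ forces large $\Lambda$.** Fix a value of $\xi$ with $Z(X)<\eta^2r/100$. Choose $v\in\Omega$ such that $y=b_X(v)$ has $\|y\|<0.1\,\eta\sqrt r$. By (2.3), $b:=b_{\tilde X}(v)=y+\eta P_vg$.

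For large $r$, we have $\|P_vg\|\ge0.9\sqrt r$ with probability at least $1/2$ over $g$. On this event $b\neq0$. Since $b$ lies in the range of $P_v$,

$$\frac{\langle b,g\rangle}{\|b\|}=\frac{\langle b,b-y\rangle}{\eta\|b\|}\ge\frac{\|b\|-\|y\|}{\eta}\ge\|P_vg\|-\frac{2\|y\|}{\eta}>0.7\sqrt r\,.$$

Therefore

$$\mathbb{P}\{Z(X)<\eta^2r/100\}\le2\,\mathbb{P}\{\Lambda>0.7\sqrt r\}\,. \tag{3.4}$$

**Step 2: a change of measure.** Let $\varphi$ be the standard Gaussian density on $\mathbb{R}^n$, and let $\Phi(x)=x-F(x)$. Then $\Phi(\xi)=w$. Multiplying conditional densities shows that $\xi$ has density $p=\varphi\circ\Phi$. For $h\in\mathbb{R}^n$, put $\Delta_h=\Phi(\xi+\eta h)-\Phi(\xi)$ and

$$\mathcal L(h):=\frac{p(\xi+\eta h)\,\varphi(g-h)}{p(\xi)\,\varphi(g)}=\exp\Big(\langle h,g\rangle-\tfrac12\|h\|^2-\langle w,\Delta_h\rangle-\tfrac12\|\Delta_h\|^2\Big)\,.$$

For every Borel function $h(\cdot)$,

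$$\mathbb{E}\,\mathcal L(h(\tilde\xi))=1\,. \tag{3.5}$$

Indeed, $(\tilde\xi,g)$ has density $p(\tilde\xi-\eta g)\varphi(g)$. Multiplying it by $\mathcal L(h(\tilde\xi))$ replaces $g$ with $g-h(\tilde\xi)$. For fixed $\tilde\xi$, this does not change the integral over $g$.

**Step 3: two uniform estimates.** For fixed $h$, the $k$-th coordinate of $\Delta_h$ is determined by $w_1,\dots,w_{k-1}$. Also $\|\Delta_h-\Delta_{h'}\|\le c_1\|h-h'\|$, because $\Phi$ is $(1+L)$-Lipschitz. The Gaussian exponential martingale then gives

$$\mathbb{E}\exp\big(\lambda\langle w,\Delta_h-\Delta_{h'}\rangle\big)\le\exp\big(\lambda^2c_1^2\|h-h'\|^2/2\big)\,.$$

Fix $\delta\in(0,1]$. Apply (2.4) with $q=r$, the bound on $\mathcal S$ from Lemma 2.5, and Markov's inequality. With probability at least $1-2e^{-r}$,

$$\sup_{x\in\mathcal S}\ \langle w,\Delta_{\sqrt r\,x}\rangle\le Cc_1r\,,\qquad \sup_{\substack{x,x'\in\mathcal S\\ \|x-x'\|\le\delta}}\langle x-x',g\rangle\le C\delta\sqrt{r\log(3/\delta)}\,. \tag{3.6}$$

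For the second estimate, we used that the set of differences lies in the ball of radius $\delta$ and is covered by $\mathcal N(\mathcal S,s/2)^2$ balls of radius $s$. Choose the universal constants $\delta$ and $c_1$ so that $C\delta\sqrt{\log(3/\delta)}\le0.1$ and $Cc_1+c_1^2/2\le0.05$.

**Step 4: a union bound.** By Lemma 2.5, $\mathcal U_{\tilde X}$ contains a $\delta$-net of at most $J=\lfloor(3/\delta)^{C\ell}\rfloor$ points. Select it greedily along a fixed enumeration of the rational points of $\Omega$, and pad it with zeros. This gives Borel functions $x^{(1)}(\tilde\xi),\dots,x^{(J)}(\tilde\xi)$.

Suppose that (3.6) holds and $\Lambda>0.7\sqrt r$. Since $\mathcal U_{\tilde X}\subseteq\mathcal S$, some net point satisfies $\langle x^{(j)},g\rangle\ge0.6\sqrt r$. For this point,

$$\log\mathcal L(\sqrt r\,x^{(j)})\ge0.6r-0.5r-0.05r=r/20\,.$$

By (3.5) and Markov's inequality, the last inequality holds for some $j$ with probability at most $Je^{-r/20}$. When $r/d$ is a large enough constant, $J\le e^{r/100}$. Combining this with (3.4),

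$$\mathbb{P}\{Z(X)<\eta^2r/100\}\le6e^{-r/25}\,. \tag{3.7}$$

Now let $N$ be arbitrary. The bound (3.7) applies to $\Pi X$ for every fixed $\Pi\in\mathbb{R}^{r\times N}$. If $\mathbb{E}_\Pi Z(\Pi X)<\eta^2r/200$, then $Z(\Pi X)<\eta^2r/100$ with probability at least $1/2$ over $\Pi$. By Fubini's theorem,

$$\mathbb{P}\{\mathbb{E}_\Pi Z(\Pi X)<\eta^2r/200\}\le12e^{-r/25}\le e^{-cm}\,.$$

Outside this event, Lemma 2.3 gives $\|Xv\|^2\ge\eta^2\tau_m(v)/200$ for all $v$. ∎

### 3.2 Proof of Theorem 3.2

Let $\xi$ list the coordinates of $u_1,\dots,u_N$ in time order, so that $X$ has the form (1.1). In case (a), Theorem 2.1 applies. In case (b), the affine map $\xi\mapsto(x_0,\dots,x_{N-1})$ is $\gamma$-Lipschitz by Parseval's identity. Theorem 3.1 therefore applies with Lipschitz constant $L\gamma$. It remains to show that for every $A$, $G$ and $v$,

$$\tau_m(v)\ge N\bar S_v(\alpha)\,.$$

For $a\in\mathbb{R}^N$, set $y_{N+1}=0$ and $y_i=a_iv+A^{\mathsf T}y_{i+1}$. The coefficient of $u_i$ in $a^{\mathsf T}Xv$ is $G^{\mathsf T}y_i$, so

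$$a^{\mathsf T}\Sigma_va=\sum_{i=1}^N\|G^{\mathsf T}y_i\|^2\,.$$

The condition $y_1=0$ defines a subspace $\mathcal A\subseteq\mathbb{R}^N$ of codimension at most $d$. For $a\in\mathcal A$, the polynomials $\hat a(z)=\sum_ia_iz^i$ and $\hat y(z)=\sum_iy_iz^i$ satisfy $(zI-A^{\mathsf T})\hat y(z)=z\hat a(z)v$. By Parseval's identity,

$$a^{\mathsf T}\Sigma_va=\int|\hat a|^2S_v\qquad(a\in\mathcal A)\,.$$

For $\theta\ge0$, let $R_\theta$ be the symmetric matrix of the quadratic form $a\mapsto\int|\hat a|^2\min(S_v,\theta)$. Then $0\preceq R_\theta\preceq\theta I$ and $\operatorname{tr}R_\theta=N\int\min(S_v,\theta)$. Since $\Sigma_v$ dominates $R_\theta$ on $\mathcal A$, the Courant–Fischer theorem gives $\lambda_j(\Sigma_v)\ge\lambda_{j+d}(R_\theta)$ for $j\le N-d$. Hence

$$\tau_m(v)\ \ge\ \operatorname{tr}R_\theta-(m+d)\theta\ =\ N\Big(\int\min(S_v,\theta)-\alpha\theta\Big)\,.$$

Choose $\theta$ and a set $E$ with $|E|=1-\alpha$ such that $S_v\le\theta$ on $E$ and $S_v\ge\theta$ almost everywhere off $E$. The right side then equals $N\int_ES_v$, which is at least $N\bar S_v(\alpha)$. ∎
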